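\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]

\title{The Minimax Sample Complexity of Best-of-K Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Best-of-K semi-bandit game, a player sees $k$ coordinates of her choice from each draw of a random vector $X\in\{0,1\}^n$, and must find the $k$-subset with the largest expected maximum. For dependent arms and an exponentially small gap $\Delta$, Simchowitz, Jamieson and Recht proved a lower bound of order $4^{-k}\binom nk\Delta^{-2}\log(1/\delta)$ and asked for a matching upper bound. We determine the minimax sample complexity up to universal constants for all $2\le k<n$, all $\delta\le1/10$ and all $\Delta\le4^{-k}/10$. The earlier bound is attained once $n\gtrsim k\log k$. For smaller $n$ it is loose: by a factor of up to $\log k$ at $n=3k$, up to $k^{3/2}$ at $n=2k$, and exponentially when $n/k$ is bounded below $2$. Our algorithm works for every joint distribution and every gap, and for large $n$ it needs a factor of order $4^k$ fewer queries than treating subsets as separate arms. For the original planted instances with arm means $\mu$, we also raise the lower bound by a factor of order $((1-\mu)/\mu)^k$, which is best possible for large $n$.
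\end{abstract}

\section{Introduction}
This paper concerns the Best-of-K problem of Simchowitz, Jamieson and Recht \cite{SJR16}. There are $n$ arms with binary rewards $X_1,\dots,X_n$, whose joint law is unknown and arbitrary, and we seek the $k$ arms that maximize $\E[\max_{i\in S}X_i]$. Under \emph{semi-bandit} feedback, each round reveals the rewards of $k$ arms chosen by the player. Under \emph{bandit} feedback it reveals only their maximum.

The main theorem of \cite{SJR16} is a lower bound for dependent arms. Its bandit part, of order $\binom nk\Delta^{-2}\log(1/\delta)$, is matched by running a best-arm algorithm on the $\binom nk$ subsets. Its semi-bandit part is smaller by a factor $4^k$. The authors matched it on one planted instance, with a parity test designed for that instance, and left the general case open. We resolve the semi-bandit case for small gaps. This takes a new algorithm, and also stronger lower bounds, because the original bound does not give the right order for all $n$.

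\subsection{Motivation}
Suppose a laboratory wants a panel of $k$ drugs such that a random bacterial strain is likely to respond to at least one of them. Each specimen suffices for $k$ assays. Responses to different drugs are correlated in unknown ways, and no assay shows all $n$ of them. Still, the results for one panel say something about every panel that overlaps it. We ask how many specimens this sharing saves in the worst case.

\subsection{Problem Description}
Fix $2\le k<n$, and write
\[
\calS=\binom{[n]}k,\qquad M=\binom nk,\qquad N=n-k.
\]
At each time $t$ the player picks a query $Q_t\in\calS$, nature draws a fresh $X\sim\nu$ on $\{0,1\}^n$, and the player observes the sub-vector $X_{Q_t}$. After a possibly random number $T$ of queries she returns $\widehat S\in\calS$. It is convenient to work with the loss
\[
f(S):=\P_\nu(X_S=0)=1-\E_\nu\big[\max_{i\in S}X_i\big].
\]
The optimal set $S^*$ minimizes $f$, and the \emph{gap} of $\nu$ is $\min_{S\ne S^*}f(S)-f(S^*)$. The gap never exceeds $1/k$. Indeed, some arm of $S^*$ is the only one in $S^*$ to equal $1$ with probability at most $1/k$, and we may swap that arm out.

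\begin{defn}[Minimax Sample Complexity]
An algorithm is \emph{$(\Delta,\delta)$-correct} if, for every $\nu$ with gap at least $\Delta$, it stops almost surely and $\P_\nu(\widehat S\neq S^*)\le\delta$. We let $T^*(n,k,\Delta,\delta)$ be the infimum, over such algorithms, of the supremum of $\E_\nu[T]$ over these $\nu$.
\end{defn}

Telling the player $\Delta$ only strengthens our lower bounds, and Corollary~\ref{cor:unknown} removes this knowledge from the upper bound. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only, which we have not tried to optimize. Logarithms are natural unless marked.

\subsection{Related Work}
The closest result is Theorem 2.1(ii) of \cite{SJR16}. For $\mu\le1/2$ and $p\in(0,1]$, it exhibits an instance with arm means $\mu$ and gap $\Delta=p\mu^k$ that requires
\begin{equation}\label{eq:old}
\tfrac23(1-p)\,\mu^{2k}\binom nk\Delta^{-2}\log\tfrac1{2\delta}
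\end{equation}
semi-bandit queries in expectation. We know of no later improvement of \eqref{eq:old}, and of no matching algorithm. Work on the max reward with semi-bandit or winner-index feedback has assumed independent arms \cite{CHLLLL16,WCV24,HG26}. Without independence, Pasteris et al.\ \cite{PRVC24} bound the $(1-1/e)$-approximate regret. Chen, Han and Wang \cite{CHW21} and Tajdini, Jain and Jamieson \cite{TJJ24} prove regret lower bounds of combinatorial size for non-linear and submodular rewards. These three papers concern bandit feedback.

Estimating $\P(X_S=0)$ when coordinates are erased independently is the \emph{lossy population recovery} problem \cite{DRWY12,MS13,PSW17}. Dvir et al.\ \cite{DRWY12} observed that it has a bounded unbiased estimator for erasure probability at most $1/2$, and Polyanskiy, Suresh and Wu \cite{PSW17} proved a phase transition at $1/2$. Our threshold $n=2k$ is the analogue of theirs, and our estimator is a reweighting of that alternating-sign estimator. In our problem the number of observed coordinates is fixed, the player picks them adaptively, and $\binom nk$ sets compete.

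Our algorithm follows the median elimination scheme of Even-Dar, Mannor and Mansour \cite{EMM06}. Like \cite{SJR16}, we obtain $\log(1/\delta)$ terms from the change of measure lemma of \cite{KCG16}. It is known that this lemma can miss the dominant cost at moderate confidence \cite{SJR17,CGLQW17}. In particular, \cite{SJR17} put forward the view that a player needs time to learn where to sample. Our last lower bound takes that view, with a different proof.

\subsection{Our Contributions}
\begin{itemize}
\item We give a closed form for $T^*(n,k,\Delta,\delta)$, up to universal constants, for all $n$ and $k$ and all sufficiently small gaps (Theorem~\ref{thm:main}). It contains a term independent of $\delta$ that has no counterpart in \eqref{eq:old}.
\item On the planted instances of \cite{SJR16}, we replace $\mu^{2k}$ in \eqref{eq:old} by $\mu^k(1-\mu)^k$, and show that this is the right order when $n\ge2k/\mu$ (Theorem~\ref{thm:planted}).
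\item We give an algorithm that attains the minimax rate with no assumption on the joint law (Theorem~\ref{thm:upper}). This answers the question of a general matching semi-bandit upper bound raised in \cite[Section 2]{SJR16}.
\end{itemize}

\section{Minimax Rate for Dependent Arms}
To see how overlapping queries help, take $k=2$ and let $\sigma_i=(-1)^{X_i}$. Then
\[
\I(X_1=X_2=0)=\tfrac14(1+\sigma_1+\sigma_2+\sigma_1\sigma_2).
\]
Many queries reveal $\sigma_1$ or $\sigma_2$. Only the last term needs the query $\{1,2\}$, and its coefficient is $1/4$. For general $k$ the top coefficient is $2^{-k}$, which explains the factor $4^{-k}$ in \eqref{eq:old} at $\mu=1/2$. As $n$ decreases towards $2k$, however, the lower-order terms stop being cheap, and eventually they dominate. For $n>2k$, their effect is captured by
\[
V:=4^{-k}\binom nk\min\Big\{\sqrt k,\ \frac{n-k}{n-2k}\Big\},
\qquad
D:=\frac{k\log(n-2k+1)}{n-2k}.
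\]
Define
\[
\calH(n,k,\delta):=
\begin{cases}
\dfrac{n-k}{n}\Big(\log\dbinom nk+\log\dfrac1\delta\Big)& k<n\le2k,\\[10pt]
V\Big(D+\log\dfrac1\delta\Big)& n>2k.
\end{cases}
\]

\begin{theorem}[Minimax]\label{thm:main}
For all $2\le k<n$, $0<\delta\le1/10$ and $0<\Delta\le4^{-k}/10$,
\[
T^*(n,k,\Delta,\delta)\asymp\Delta^{-2}\,\calH(n,k,\delta).
\]
The upper bound holds for every $\Delta\le1/k$. For $n>2k$, the lower bound $T^*\gtrsim V\Delta^{-2}\log(1/\delta)$ holds for every $\Delta\le2^{-k}/10$.
\end{theorem}

Thus, for $n>2k$, the characterization extends to $\Delta\le2^{-k}/10$ whenever $D\lesssim\log(1/\delta)$, for instance when $n\ge\max\{3k,k\log k\}$.

Next we return to the instances behind \eqref{eq:old}. Let $\nu^{\mu,p}$ have density
\begin{equation}\label{eq:planted}
1-p\prod_{i\in[k]}\frac{\mu-x_i}{1-\mu}
\end{equation}
with respect to $\mathrm{Bernoulli}(\mu)^{\otimes n}$. The arms of $S^*=[k]$ are $(k-1)$-wise independent, and the gap is $p\mu^k$. By the uniqueness result in \cite[Section 2.2]{SJR16}, this is the distribution constructed there.

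\begin{theorem}[Planted]\label{thm:planted}
Let $2\le k<n$, $\mu\in(0,1/2]$, $p,\delta\in(0,1/10]$ and $\Delta=p\mu^k$. Every $(\Delta,\delta)$-correct algorithm satisfies
\[
\E_{\nu^{\mu,p}}[T]\ \ge\ \frac1{48}\,\mu^k(1-\mu)^k\binom nk\Delta^{-2}\log\frac1{2.4\delta}.
\]
Conversely, if $n\ge2k/\mu$, there are $(\Delta,\delta)$-correct algorithms, tuned to $\mu$, with
\[
\limsup_{\delta\to0}\frac{\E_{\nu^{\mu,p}}[T]}{\log(1/\delta)}\ \lesssim\ \mu^k(1-\mu)^k\binom nk\Delta^{-2}.
\]
\end{theorem}

\begin{rem}
Up to a constant, this lower bound exceeds \eqref{eq:old} by the factor $((1-\mu)/\mu)^k$. For $\mu=1/(2k)$, where expected rewards are bounded away from both $0$ and $1$, the factor is $(2k-1)^k$.
\end{rem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Comparison with Known Bounds}
Median elimination over all subsets \cite{EMM06} uses $O(M\Delta^{-2}\log(1/\delta))$ queries. The table compares this, and \eqref{eq:old} at its best value $\mu=1/2$, with Theorem~\ref{thm:main}. We drop constants and the common factor $\Delta^{-2}$, and write $L=\log(1/\delta)$.
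\begin{center}
\begin{tabular}{llll}
\toprule
$n$ & Lower bound \cite{SJR16} & Subsets as arms & Minimax rate\\
\midrule
$k+1$ & $k4^{-k}L$ & $kL$ & $(\log k+L)/k$\\
$2k$ & $L/\sqrt k$ & $4^kL/\sqrt k$ & $k+L$\\
$2k+\lceil\sqrt k\rceil$ & $2^{\sqrt k}L/\sqrt k$ & $4^k2^{\sqrt k}L/\sqrt k$ & $2^{\sqrt k}(\sqrt k\log k+L)$\\
$\ge3k$ & $4^{-k}ML$ & $ML$ & $4^{-k}M(\frac kn\log n+L)$\\
\bottomrule
\end{tabular}
\end{center}
For $n\le2k$, our lower bound holds even if the player sees all of $X$ in every round. So in this range, seeing $k$ arms is as good as seeing all $n$, up to a constant.

\subsection{Can Adaptivity Remove the Union Bound?}
For $n>2k$, uniform queries estimate every $f(S)$ with variance $O(V)$, and a union bound then costs a factor $\log M$. For ordinary bandits, elimination removes such a factor entirely. Here it reduces $\log M$ to $D$ and no further.

The intuition is as follows. Most of the information about $S$ comes from queries that differ from $S$ in about $k/(n-2k)$ arms. When $D$ is large, these neighborhoods overlap heavily. The neighborhoods of the surviving candidates continue to cover $\calS$ until nearly all candidates are eliminated, and until then the player has nowhere to focus. Appendix~\ref{app:slow} makes this precise.

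Like \eqref{eq:old}, our lower bounds concern gaps that are exponentially small in $k$. For larger gaps our upper bound remains valid, but we do not claim that it is tight.

\section{Best of K with Shared Samples}
\subsection{Results}
We prove the upper bound in PAC form. The penalty $c$ below is needed only for Corollary~\ref{cor:unknown}.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $0<\epsilon\le1/k$ and $0<\delta\le1/10$, and let $c:\calS\to[0,2\epsilon]$ be known. There is an algorithm that always makes $O(\epsilon^{-2}\calH(n,k,\delta))$ queries and, for every $\nu$, returns with probability at least $1-\delta$ a set that minimizes $f+c$ to within $\epsilon$.
\end{theorem}

Taking $c=0$ and $\epsilon=\Delta/2$ gives the upper bound in Theorem~\ref{thm:main}.

\begin{cor}[Unknown Gap]\label{cor:unknown}
There is an algorithm, given only $n$, $k$ and $\delta\le1/10$, that for every $\nu$ with gap $\Delta>0$ returns $S^*$ within $O(\Delta^{-2}\calH(n,k,\delta/\log(2/\Delta)))$ queries with probability at least $1-\delta$.
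\end{cor}

\begin{rem}
Both results extend to arbitrary joint laws on $[0,1]^n$. In each round, draw $\zeta$ uniformly from $[0,1]$ and replace each observed $X_i$ by $\I(X_i>\zeta)$. This preserves $\E[\max_{i\in S}X_i]$ for every $S$.
\end{rem}

Our guarantees concern queries. The algorithm enumerates $\calS$, and the underlying optimization problem contains Max-$k$-Coverage \cite[Appendix A]{SJR16}.

\subsection{Algorithm}
We first split the loss of a set into contributions from its subsets. Let $N'=\min\{N,k\}$. For $U\subset[n]$ with $|U|\le k$, let $z$ and $b$ be the numbers of zeros and ones in $x_U$, and set
\begin{equation}\label{eq:psi}
\psi_U(x):=(-1)^b\binom{N'}{k-z}\Big/\binom{k+N'}{k}.
\end{equation}
Then, for all $S\in\calS$ and all $x$,
\begin{equation}\label{eq:identity}
\sum_{U\subset S}\psi_U(x)=\I(x_S=0).
\end{equation}
Indeed, if $x_i=1$ for some $i\in S$, then adding or removing $i$ flips the sign of $\psi_U$, so the terms cancel in pairs. If $x_S=0$, then \eqref{eq:identity} is Vandermonde's identity.

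For a uniform query $Q$ and $U\subset S$ with $|S\setminus U|=r$, we have $\P(Q\cap S=U)=q_r:=\binom Nr/M$. This is positive whenever $\psi_U\ne0$, since then $r\le k-z\le N$. Hence
\begin{equation}\label{eq:G}
G_S:=\psi_{Q\cap S}(X)\,/\,q_{|S\setminus Q|}
\end{equation}
is an unbiased estimate of $f(S)$, and one query supplies it for every $S$.

These estimates can be heavy-tailed, so we aggregate them by the \emph{median of means}. Recall the standard consequence of Chebyshev's and Hoeffding's inequalities: given $\lceil8\log(1/\delta')\rceil$ groups of $m_0$ independent samples of variance at most $\sigma^2$, the median of the group averages is within $2\sigma/\sqrt{m_0}$ of the mean with probability at least $1-\delta'$.

\medskip\noindent\textbf{The case $n\le2k$.} No adaptivity is needed. We make uniform queries, compute for each $S$ the median of means of $G_S\,\I(X_Q\ne0)+c(S)$, and return the minimizer.

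\medskip\noindent\textbf{The case $n>2k$.} We keep a family $A\subset\calS$ of candidates. Algorithm~\ref{alg:play} estimates the terms of \eqref{eq:identity} with $|S\setminus U|\le R$ from a query aimed at $A$, and the remaining terms from a uniform query.

\begin{algorithm}[ht]
Let $\calU=\{U:\ U\subset S\text{ and }|S\setminus U|\le R\text{ for some }S\in A\}$\;
Draw $U$ uniformly from $\calU$ and query a $k$-set containing it; call this round's vector $X'$\;
Query a uniform $Q\in\calS$ and form the estimates $G_S$ of \eqref{eq:G}\;
\Return $|\calU|\,\psi_U(X')\,\I(U\subset S)+G_S\,\I(|S\setminus Q|>R)+c(S)$ for each $S\in A$\;
\caption{SplitPlay$(A,R)$}\label{alg:play}
\end{algorithm}

The step $\mathrm{Eliminate}(A,R,\lambda,\sigma^2,\epsilon',\delta')$ calls SplitPlay$(A,R)$ in $\lceil8\log(2^{\lambda+1}/\delta')\rceil$ groups of size $\lceil16\sigma^2/\epsilon'^2\rceil$. It keeps the $\lceil2^{-\lambda}|A|\rceil$ sets with the smallest median of means. As $A$ shrinks we can afford a larger $R$, and the variance falls. Algorithm~\ref{alg:main} gives the schedule, in terms of
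\[
d=n-2k,\qquad\rho=k/N,\qquad u=\lceil k/d\rceil,\qquad\lambda_*=\lceil1+2u\log_2(ek/u)\rceil .
\]

\begin{algorithm}[ht]
$A\leftarrow\calS$; \ $\epsilon_\ell:=\frac\epsilon8(3/4)^\ell$; \ $\delta_\ell:=2^{-\ell-2}\delta$\;
\For{$\ell=0,\dots,\lceil\log_2(1/\rho)\rceil-1$, while $|A|>1$}{
$A\leftarrow\mathrm{Eliminate}(A,\,0,\,1,\,12V2^{-\ell},\,\epsilon_\ell,\,\delta_\ell)$\;}
\For{$\ell=0,1,2,\dots$, while $|A|>1$}{
$A\leftarrow\mathrm{Eliminate}(A,\,\ell u,\,\lambda_*,\,12\rho V2^{-\ell},\,\epsilon_\ell,\,\delta_\ell)$\;}
\Return the remaining member of $A$\;
\caption{Shared Elimination$(\epsilon,\delta)$, for $n>2k$}\label{alg:main}
\end{algorithm}

\appendix
\section{Upper Bound Proofs}\label{app:upper}

\subsection{Second Moments}
We write $(y)_a=y(y-1)\cdots(y-a+1)$.

\begin{lemma}\label{lem:moment}
Let $n\le2k$, and fix $X=x$ with $a$ ones in $S$. Over a uniform query $Q$,
\[
\E[G_S^2]=\frac{(N+1)_a}{(k)_a}\,\P(|S\setminus Q|\ge a).
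\]
This equals $1$ if $a=0$, and is at most $2N/k$ if $a\ge1$.
\end{lemma}

\begin{proof}
Suppose $U\subset S$ omits $y$ zeros and $i$ ones. Then $|S\setminus U|=y+i$ and $|\psi_U|=\binom N{y+a}/M$. If $a>N$, both sides of the identity vanish. Otherwise
\[
\E[G_S^2]=\frac1M\sum_{y=0}^{N-a}\binom{k-a}y\binom N{y+a}^2\sum_{i=0}^a\binom ai\binom N{y+i}^{-1}.
\]
Since $\binom Nr^{-1}=(N+1)\int_0^1t^r(1-t)^{N-r}dt$, the inner sum is
\[
(N+1)\int_0^1t^y(1-t)^{N-y-a}\,dt=\frac{(N+1)\,y!\,(N-y-a)!}{(N-a+1)!}.
\]
Multiplying this by $\binom{k-a}y\binom N{y+a}$ gives $\binom k{y+a}(N+1)_a/(k)_a$. The identity follows because $\P(|S\setminus Q|=r)=\binom kr\binom Nr/M$.

Now let $1\le a\le N$. If $N<k$, then $(N+1)_a/(k)_a\le(N+1)/k\le2N/k$. If $N=k$, the ratio equals $(k+1)/(k+1-a)$, which is at most $2$ for $a\le k/2$. For $a>k/2$, note that $\P(|S\setminus Q|=r)\propto\binom kr^2$ is nonincreasing on the integers in $[k/2,k]$, of which there are at least $(k+1)/2$. Hence $\P(|S\setminus Q|\ge a)\le2(k+1-a)/(k+1)$, and the product is again at most $2$.
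\end{proof}

\begin{lemma}\label{lem:split}
Let $n>2k$ and $b_R=\sum_{r\le R}\binom kr$. For each $S\in A$, SplitPlay$(A,R)$ returns an unbiased estimate of $f(S)+c(S)$ with variance at most
\[
v(A,R):=4V\big(\rho^{R+1}+b_R^2\,|A|/M\big).
\]
Moreover, $v(A,R)\ge1/2$.
\end{lemma}

\begin{proof}
Unbiasedness follows from \eqref{eq:identity}. Fix $x$, and let $e_r$ be the average of $\psi_U(x)^2$ over $U\subset S$ with $|S\setminus U|=r$. The functions $\psi_U$ are the same as for $n=2k$, where the second moment of $G_S$ is $\binom{2k}k\sum_re_r$. By Lemma~\ref{lem:moment} this is at most $2$. Using $\binom{2k}k\ge4^k/(2\sqrt k)$ and $\binom kz\le2^k/\sqrt k$, we get
\[
\sum_re_r\le4\sqrt k\,4^{-k}\qquad\text{and}\qquad\psi_U^2\le4\cdot4^{-k}.
\]
Since $\binom kr/\binom Nr\le\rho^r$, the term from the uniform query has second moment
\[
\sum_{r>R}\binom kr\frac{e_r}{q_r}\le M\sum_{r>R}e_r\rho^r\le4\cdot4^{-k}M\rho^{R+1}\min\Big\{\sqrt k,\frac1{1-\rho}\Big\}=4V\rho^{R+1}.
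\]
Since $|\calU|\le|A|b_R$ and $V\ge4^{-k}M$, the other term has second moment at most $|\calU|\,b_R\cdot4\cdot4^{-k}\le4Vb_R^2|A|/M$. Both bounds hold for every $x$, and the two terms are independent. This proves the variance bound. At $x=0$ the two means add up to $1$, so the two second moments add up to at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} for $n\le2k$}
If $X_{Q\cap S}=0$, then $\psi_{Q\cap S}=q_{|S\setminus Q|}$ and so $G_S=1$. Therefore $G_S':=G_S\I(X_Q\ne0)$ has mean $f(S)-\P(X_Q=0)$, and the shift does not depend on $S$. By Lemma~\ref{lem:moment},
\[
\E[G_S'^2]\le2N/k+\P(X_S=0,\ X\ne0).
\]
The last probability is $f(S)-\P(X=0)$. Its average over $S$ is at most $N/n$, since a uniform $S$ misses a given arm with probability $N/n$. Let $\gamma_S$ be the excess of $(f+c)(S)$ over the minimum of $f+c$. The probability is then at most $\gamma_S+2\epsilon+N/n$. As $\epsilon\le1/k$, we obtain $\E[G_S'^2]\le5N/k+\gamma_S$.

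Use $\lceil8\log(M/\delta)\rceil$ groups of size
\[
m_0=\Big\lceil64\Big(\frac{5N}{k\epsilon^2}+\frac1\epsilon\Big)\Big\rceil\lesssim\frac N{n\epsilon^2}.
\]
With probability at least $1-\delta$, every $S$ is estimated to within $\max\{\gamma_S,\epsilon\}/4$. On that event, each set with $\gamma_S>\epsilon$ has a larger estimate than a minimizer does. \qed

\subsection{Proof of Theorem~\ref{thm:upper} for $n>2k$}
\noindent\textbf{Step 1: The variance bounds are valid.} After steps whose values of $\lambda$ sum to $s$, we have $|A|=\lceil2^{-s}M\rceil$. If $|A|>1$, then $|A|/M\le2^{1-s}$.

In the first loop $b_0=1$ and $\rho<2^{-\ell}$, so $v(A,0)\le12V2^{-\ell}$. In the second loop $|A|/M\le2\rho2^{-\lambda_*\ell}$. Also $b_{\ell u}\le b_u^\ell\le(ek/u)^{u\ell}$, so $b_{\ell u}^2|A|/M\le2\rho2^{-\ell}$. Finally $\rho^{-u}=(1+d/k)^u\ge2$, so $\rho^{\ell u+1}\le\rho2^{-\ell}$. Hence $v(A,\ell u)\le12\rho V2^{-\ell}$.

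\medskip\noindent\textbf{Step 2: Correctness.} Consider one call to Eliminate, and call a set \emph{inaccurate} if its estimate errs by more than $\epsilon'/2$. Each set is inaccurate with probability at most $2^{-\lambda-1}\delta'$. Fix a best set in $A$. By Markov's inequality and a union bound, with probability at least $1-\delta'$ this set is accurate and fewer than $2^{-\lambda}|A|$ sets are inaccurate. In that case either it is kept, or an accurate set with no larger estimate is kept. So $\min_A(f+c)$ rises by at most $\epsilon'$. Over both loops the $\epsilon_\ell$ sum to at most $\epsilon$, and the $\delta_\ell$ to at most $\delta$.

\medskip\noindent\textbf{Step 3: Number of queries.} Every executed step has $\sigma^2\ge v(A,R)\ge1/2$, so rounding costs only a constant factor. Since $2^{-\ell}\epsilon_\ell^{-2}=64\epsilon^{-2}(8/9)^\ell$, the total is at most a constant times
\[
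\frac V{\epsilon^2}\sum_{\ell\ge0}\Big(\frac89\Big)^\ell\Big(1+\ell+\log\frac1\delta+\rho\lambda_*\Big)\lesssim\frac V{\epsilon^2}\Big(\log\frac1\delta+\rho\lambda_*\Big).
\]
Now $u\le N/d$ gives $\rho u\le k/d$, and $k/u\le d$. Thus $\rho\lambda_*\lesssim(k/d)\log(ed)\lesssim D$. \qed

\subsection{Proof of Corollary~\ref{cor:unknown}}
In epoch $i=1,2,\dots$, apply Theorem~\ref{thm:upper} twice, with $\epsilon=2^{-i}/k$ and error probability $\delta/(4i^2)$. The first run has $c=0$ and returns some $\widehat S$. The second has $c(S)=2\epsilon\,\I(S=\widehat S)$. Stop if it also returns $\widehat S$.

With probability at least $1-\delta$ all runs succeed. Then stopping implies $f(\widehat S)+\epsilon\le f(S)$ for all $S\ne\widehat S$, so $\widehat S=S^*$. Once $3\epsilon<\Delta$, both runs return $S^*$. Because $\Delta\le1/k$, the last epoch has $\epsilon\ge\Delta/6$ and $i\lesssim\log(2/\Delta)$. The costs grow geometrically, so the last epoch dominates. \qed

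\subsection{Proof of the Upper Bound in Theorem~\ref{thm:planted}}\label{app:plantedupper}
The following notation is also used in Appendix~\ref{app:lower}. Let $\nu_0=\mathrm{Bernoulli}(\mu)^{\otimes n}$, with expectation $\E_0$, and put
\[
\beta=\frac\mu{1-\mu}\le1,\qquad\xi_U=\prod_{i\in U}\frac{\mu-X_i}{1-\mu},\qquad\pi_j=\binom kj\Big/\binom nj .
\]
Then $|\xi_U|\le1$ and $\E_0[\xi_U\xi_{U'}]=\beta^{|U|}\I(U=U')$. A uniform $k$-set contains a given $j$-set with probability $\pi_j$. For $J\subset[k]$, let
\[
V_J:=(1-\mu)^{2k}\sum_{j\in J}\binom nj\beta^j=\sum_{j\in J}\binom nj\mu^j(1-\mu)^{2k-j}.
\]

Set $v=V_{[k]}$. When $n\ge2k/\mu$, each term of this sum is at most half the next, so $v\le2\mu^k(1-\mu)^kM$. Also $v\ge\mu^{2k}\ge\Delta^2$. Since $\I(X_S=0)=(1-\mu)^k\sum_{U\subset S}\xi_U$, for a uniform query $Q$ the variable
\[
F_S=(1-\mu)^k\sum_{\emptyset\ne U\subset Q\cap S}\xi_U/\pi_{|U|}
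\]
has mean $f(S)-(1-\mu)^k$ under every $\nu$. It satisfies $|F_S|\le(1-\mu)^k\sum_{j=1}^k\binom nj\le v\mu^{-k}\le v/\Delta$. By orthogonality $\E_0[F_S^2]=v$, so its second moment under $\nu^{\mu,p}$ is at most $2v$.

We use the empirical Bernstein bound \cite[Theorems 10 and 11]{MP09}. From $m\ge2$ independent copies of a variable in $[-b,b]$ with unknown variance $\sigma^2$, it builds an interval which, with probability at least $1-\delta'$, contains the mean and has length $O(\sigma\sqrt{\log(4/\delta')/m}+b\log(4/\delta')/m)$.

Make $m=\lceil Cv\Delta^{-2}\log(M/\delta)\rceil$ uniform queries and build these intervals for all $F_S$, with $\delta'=\delta/(2M)$. If one interval lies below all the others, return its set. Otherwise run Theorem~\ref{thm:upper} with accuracy $\Delta/2$ and error probability $\delta/2$. This algorithm is $(\Delta,\delta)$-correct. Under $\nu^{\mu,p}$ and for a large universal $C$, with probability at least $1-\delta/2$ all intervals are valid and shorter than $\Delta/2$, and we stop after $m$ queries. The fallback therefore adds $O(\delta\Delta^{-2}\calH(n,k,\delta/2))$ to $\E[T]$, which vanishes as $\delta\to0$. \qed

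\section{Lower Bound Proofs}\label{app:lower}
Fix a $(\Delta,\delta)$-correct algorithm with $\delta\le1/10$. Let $\bar T$ be its worst-case expected number of queries, which we may assume finite in the proof of Theorem~\ref{thm:main}. We use two standard facts.

First, let $\nu,\nu'$ be mutually absolutely continuous, with gaps at least $\Delta$ and different optimal sets. Write $\nu(Q)$ for the law of $X_Q$, and $T_Q$ for the number of times $Q$ is queried. By \cite[Lemma 1]{KCG16},
\begin{equation}\label{eq:kcg}
\sum_{Q\in\calS}\E_\nu[T_Q]\,\KL(\nu(Q)\,\|\,\nu'(Q))\ \ge\ \log\frac1{2.4\delta}\ \ge\ \frac12\log\frac1\delta .
\end{equation}
Second, cut the algorithm off after $m=\lfloor4\bar T\rfloor$ queries, and pad with arbitrary queries if it stops sooner. By Markov's inequality, this \emph{truncated algorithm} succeeds with probability at least $1/2$ on every instance with gap at least $\Delta$.

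\subsection{The Case $n\le2k$}
Let $\Delta\le4^{-k}/10$. We describe a $k$-set by the $N$ arms it omits.

\medskip\noindent\textbf{Step 1: A packing.} Let $s=\lfloor n/N\rfloor\ge2$, and fix $N$ disjoint blocks of $s$ arms. Let $\calC$ be a maximal family of transversals of these blocks whose pairwise intersections have size at most $3N/4$. By the Chernoff bound, a random transversal meets a given one in more than $3N/4$ arms with probability at most $\exp(-N\,\mathrm{kl}(3/4,1/s))\le s^{-N/6}$, where $\mathrm{kl}$ is the binary relative entropy. (The last inequality is direct for $s=2$. For $s\ge3$, use $\mathrm{kl}(3/4,1/s)\ge\frac34\log s-0.57$.) So $|\calC|\ge s^{N/6}>1$. Since $M\le(en/N)^N\le s^{4N}$, we have $\log|\calC|\ge\frac1{24}\log M$.

\medskip\noindent\textbf{Step 2: The instances.} Let $\eta=12n\Delta/N\le1/2$. For $W\in\calC$, let $\nu_W$ be the mixture that gives
\begin{itemize}
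\item weight $(1-\eta\I(i\in W))/(3n)$ to the indicator vector of $\{i\}$, for each $i\in[n]$;
\item weight $1/(3M)$ to the indicator vector of each $N$-set outside $\calC$;
\item the remaining weight to the all-ones vector.
\end{itemize}
For any $N$-set $W'$,
\[
f([n]\setminus W')=\frac{N-\eta|W\cap W'|}{3n}+\frac{\I(W'\notin\calC)}{3M}.
\]
Hence $[n]\setminus W$ is optimal. As $M\le4^k$, the gap is at least $\min\{\eta N/(12n),1/(3M)\}=\Delta$.

\medskip\noindent\textbf{Step 3: Information.} Two of these mixtures differ in at most $2N$ weights. Each such weight is at least $1/(6n)$ and changes by $\eta/(3n)$. Since $\KL\le\chi^2$,
\[
\KL(\nu_W\|\nu_{W'})\le2N\cdot6n\Big(\frac\eta{3n}\Big)^2=\frac{192\,n\Delta^2}N=:\kappa .
\]
This bound applies even if all of $X$ is observed. Now \eqref{eq:kcg} gives $\kappa\bar T\ge\frac12\log(1/\delta)\ge1$. Fano's inequality for the truncated algorithm gives $4\kappa\bar T+\log2\ge\frac12\log|\calC|$. Together these yield $\kappa\bar T\gtrsim\log M+\log(1/\delta)$, as required. \qed

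\subsection{Planting a Set on Several Levels}
The density \eqref{eq:planted} alters a single correlation, of order $k$. We instead spread the change over correlations of several orders, and weight each by the inverse of its chance of being observed. Use the notation of Appendix~\ref{app:plantedupper}. For a nonempty set $J$ of integers in $[k/2,k]$, define
\[
g_S:=\theta\sum_{j\in J}\frac1{\pi_j}\sum_{U\in\binom Sj}\xi_U,\qquad\theta:=\frac{4\Delta(1-\mu)^k}{V_J}.
\]
Let $g_S^Q=\E_0[g_S\mid X_Q]$ and $K(Q,S)=\E_0[(g_S^Q)^2]$.

\begin{lemma}\label{lem:plant}
For all $Q,S,S'\in\calS$:
\begin{enumerate}
\item[(a)] $\E_0[g_S]=0$ and $|g_S|\le4\Delta\mu^{-k}$.
\item[(b)] $\E_0[g_S\I(X_Q=0)]$ equals $4\Delta$ if $Q=S$, and lies in $[0,2\Delta]$ otherwise.
\item[(c)] $\E_0[g_S^Qg_{S'}^Q]=\theta^2\sum_{j\in J}\beta^j\pi_j^{-2}\binom{|Q\cap S\cap S'|}j$.
\item[(d)] $\frac1M\sum_{S}K(Q,S)=\bar K:=16\Delta^2/V_J$.
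\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $\xi_U$ has mean zero, and $|g_S|\le\theta\sum_{j\in J}\binom nj\le\theta\beta^{-k}(1-\mu)^{-2k}V_J=4\Delta\mu^{-k}$.

(b) We have $\E_0[\xi_U\I(X_Q=0)]=(1-\mu)^k\beta^{|U|}\I(U\subset Q)$. So the expectation is $\theta(1-\mu)^k\sum_{j\in J}\beta^j\pi_j^{-1}\binom{|Q\cap S|}j$, which equals $4\Delta$ when $Q=S$. Otherwise use $\binom{k-1}j\le\frac12\binom kj$, which holds for $j\ge k/2$.

(c) Use $\E_0[\xi_U\mid X_Q]=\xi_U\I(U\subset Q)$ and orthogonality.

(d) The average of $\binom{|Q\cap S|}j$ over $S$ is $\binom kj\pi_j$. By (c), the average of $K(Q,S)$ is $\theta^2\sum_{j\in J}\binom nj\beta^j=16\Delta^2/V_J$.
\end{proof}

\subsection{The $\log(1/\delta)$ Terms}\label{app:delta}
Let $\Delta=p\mu^k$ with $p\le1/10$, and let $\nu=\nu^{\mu,p}$, which has density $1-p\xi_{S^*}$. For $S\ne S^*$, let $\nu^S$ have density $1-p\xi_{S^*}-g_S$. By Lemma~\ref{lem:plant}(a), this is at least $1-5p\ge1/2$. Relative to $\nu_0$, the measure $\nu^S$ lowers the loss of $S$ by $4\Delta$, and that of any other set by at most $\Delta+2\Delta$. So $S$ is optimal under $\nu^S$, with gap at least $\Delta$.

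Bounding KL by $\chi^2$ gives $\KL(\nu(Q)\|\nu^S(Q))\le2K(Q,S)$. Summing \eqref{eq:kcg} over $S\ne S^*$ and using Lemma~\ref{lem:plant}(d), we get $2M\bar K\,\E_\nu[T]\ge(M-1)\log\frac1{2.4\delta}$. Since $M\ge3$,
\begin{equation}\label{eq:VJ}
\E_\nu[T]\ \ge\ \frac{V_J}{48\Delta^2}\log\frac1{2.4\delta}.
\end{equation}
The choice $J=\{k\}$ proves the lower bound in Theorem~\ref{thm:planted}.

For Theorem~\ref{thm:main} with $n>2k$ and $\Delta\le2^{-k}/10$, recall that $d=n-2k$. Take $\mu=1/2$, $w=\min\{\sqrt k,N/d\}$ and $J=\{k-r:0\le r\le w/4\}$. For these $r$,
\[
\binom n{k-r}\Big/M\ \ge\ \Big(\frac{k-r}{N+r}\Big)^r\ \ge\ 1-\frac{r(d+2r)}N\ \ge\ \frac12 .
\]
As $|J|\ge w/4$, we get $V_J\ge V/8$. So \eqref{eq:VJ} gives $\bar T\gtrsim V\Delta^{-2}\log(1/\delta)$. \qed

\subsection{The Term $VD$}\label{app:slow}
It remains to show $\bar T\gtrsim VD/\Delta^2$ for $n>2k$ and $\Delta\le4^{-k}/10$. By Appendix~\ref{app:delta}, we may assume that $D$ exceeds a large universal constant. Then $k\ge D$ is large. Also $d\le k^2$, since otherwise $D\le\log(k^2+1)/k\le1$. Recall that $\rho=k/N$.

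\medskip\noindent\textbf{Step 1: Construct the instances.} Let $a=10^{-10}$, and set
\[
r=\Big\lceil\frac{ak}d\Big\rceil,\quad w=\min\{\lceil r/2\rceil,\lfloor\sqrt k\rfloor\},\quad J=\{k-r-w+1,\dots,k-r\},\quad\mu=\frac{k-r}{2k}.
\]
Then $r\le2ak$, and $r\le k-j<3r/2$ for all $j\in J$. Put $\Lambda=r\log(k/r)$. The function $x\log(k/x)$ increases on $(0,k/e]$, so $\log k\le\Lambda\le k/e$. In particular, $\Lambda$ is large. By Lemma~\ref{lem:plant}(a),
\begin{equation}\label{eq:small}
|g_S|\le2^{-k}(1-r/k)^{-k}\le2^{-k}e^{2r}\le e^{-\Lambda}.
\end{equation}
Let $\nu_S$ have density $1-g_S$ with respect to $\nu_0$. By Lemma~\ref{lem:plant}(b), its optimal set is $S$ and its gap is at least $2\Delta$.

\medskip\noindent\textbf{Step 2: $\Lambda V_J\gtrsim VD$.} The $j$-th term of $V_J$ is
\[
\frac{\binom nj}{\binom{2k}j}\;\P(\mathrm{Bin}(2k,\mu)=j).
\]
Since $|j-2k\mu|\le\sqrt k$ and $\mu\in[1/4,1/2]$, Stirling's formula shows that the probability is $\gtrsim1/\sqrt k$. The ratio satisfies
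\[
\frac{\binom nj}{\binom{2k}j}=\frac M{\binom{2k}k}\prod_{i=j}^{k-1}\frac{2k-i}{n-i}\ \ge\ \sqrt k\,4^{-k}M\rho^{k-j}.
\]
So each term is $\gtrsim4^{-k}M\rho^{k-j}$.

If $d\le k$, then $\rho^{k-j}\ge e^{-2rd/k}\ge e^{-4}$ and $w\gtrsim\min\{\sqrt k,N/d\}$, so $V_J\gtrsim V$. Also $\Lambda\ge(ak/d)\log(d/a)\ge aD$. If $k<d\le k^2$, then $r=w=1$ and $V\le2\cdot4^{-k}M$, so $V_J\gtrsim\rho V$. Also $\rho\Lambda\ge\frac k{2d}\log k\gtrsim D$. The claim follows in both cases.

\medskip\noindent\textbf{Step 3: Two sets informed by the same query are rarely close.} Call $S,S'$ \emph{close} if $|S\cap S'|\ge\min J$. By Lemma~\ref{lem:plant}(c), for every $Q$,
\begin{equation}\label{eq:cov}
0\le\E_0[g_S^Qg_{S'}^Q]\le K(Q,S)\,\I(S,S'\text{ close}).
\end{equation}
By Lemma~\ref{lem:plant}(d), $\omega_Q(S):=K(Q,S)/(M\bar K)$ is a probability distribution on $\calS$. We claim that independent $S,S'\sim\omega_Q$ satisfy
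\begin{equation}\label{eq:close}
\P(S,S'\text{ close})\le e^{-\Lambda/4}.
\end{equation}

By Lemma~\ref{lem:plant}(c), $\omega_Q$ is a mixture over $j\in J$ of the laws proportional to $\binom{|Q\cap S|}j$. To sample such a law, delete $k-j$ uniformly chosen arms from $Q$ one at a time. Then add $k-j$ arms one at a time, each uniform outside the current set. Condition on the values of $j$ used for $S$ and $S'$. Generating both sets takes between $4r$ and $6r$ draws. Given the past, each draw is uniform on at least $k/2$ arms, so it repeats an earlier draw with probability at most $12r/k$.

An arm drawn exactly once lies in $S\triangle S'$. Hence $|S\triangle S'|\ge4r-2Y$, where $Y$ is the number of repeats. Close sets have $|S\triangle S'|<3r$, which forces $Y>r/2$. A union bound over the positions of the repeats bounds the probability of this by
\[
2^{6r}(12r/k)^{r/2}=(49152\,r/k)^{r/2}\le(r/k)^{r/4},
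\]
because $r/k\le2a\le49152^{-2}$. This proves \eqref{eq:close}.

We also need to count the queries that are informative about $S$. If $K(Q,S)>0$, then $|S\setminus Q|\le2r$. In both cases of Step 2 we have $N/r\le2(k/r)^2$. So
\begin{equation}\label{eq:deg}
|\{Q:K(Q,S)>0\}|\le\Big(\frac{ek}{2r}\Big)^{2r}\Big(\frac{eN}{2r}\Big)^{2r}\le e^{8\Lambda}.
\end{equation}

\medskip\noindent\textbf{Step 4: Local averages of the likelihood stay bounded.} Run the truncated algorithm, which makes $m$ queries. Write $\P_0$ and $\P_S$ for its laws under $\nu_0$ and $\nu_S$, and $X^{(t)}$ for the vector drawn in round $t$. Put the algorithm's random seed in the initial $\sigma$-field, so that $Q_t$ is predictable. Define the likelihood ratio and the accumulated information
\[
L_S(t)=\prod_{i\le t}\big(1-g_S^{Q_i}(X^{(i)})\big),\qquad I_S(t)=\sum_{i\le t}K(Q_i,S).
\]
Let $h=\Lambda/40$ and $B=20e^{h+1}$. Let $\tau_S$ be the first time at which $I_S(t)\ge h$ or $L_S(t)\ge B$, and $\tau_S=m$ if there is none. Since $K\le1$ by \eqref{eq:small}, we have $I_S(\tau_S)\le h+1$. Also $L_S(t-1)<B$ for $t\le\tau_S$.

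For each fixed $Q$, the process
\[
Z_Q(t):=\sum_S\omega_Q(S)\,L_S(t\wedge\tau_S)
\]
is a $\P_0$-martingale that starts at $1$. Its increment at time $t$ is
\[
-\sum_S\omega_Q(S)\,\I(t\le\tau_S)\,L_S(t-1)\,g_S^{Q_t}(X^{(t)}),
\]
which is at most $Be^{-\Lambda}$ in absolute value. By \eqref{eq:cov} and \eqref{eq:close}, its conditional variances sum to at most
\[
B^2\sum_{S,S'\text{ close}}\omega_Q(S)\omega_Q(S')\,I_S(\tau_S)\le B^2(h+1)e^{-\Lambda/4}.
\]
For large $\Lambda$, both bounds are at most $e^{-\Lambda/6}$.

Freedman's inequality \cite{F75} states that a martingale with increments bounded by $b$, and total conditional variance at most $v$, ever rises by $1$ with probability at most $\exp(-1/(2v+2b/3))$. Call $Q$ \emph{bad} if $\max_tZ_Q(t)\ge2$. Then
\begin{equation}\label{eq:bad}
\P_0(Q\text{ is bad})\le\exp(-e^{\Lambda/6}/3).
\end{equation}

\medskip\noindent\textbf{Step 5: Information about the planted set arrives at the uniform rate.} Both $Q_t$ and the event $\{t\le\tau_S\}$ are determined by time $t-1$. Changing measure in each round,
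\[
\frac1M\sum_S\E_S[I_S(\tau_S)]=\E_0\sum_{t=1}^m\frac1M\sum_S\I(t\le\tau_S)\,L_S(t-1)\,K(Q_t,S).
\]
We bound the right side on each sample path. The $t$-th summand is at most $\bar KZ_{Q_t}(t-1)$, so the rounds in which $Q_t$ is not bad contribute at most $2m\bar K$. For each $S$, the remaining rounds contribute at most $B(h+1)/M$, and nothing unless some $Q$ with $K(Q,S)>0$ is bad. By \eqref{eq:deg} and \eqref{eq:bad}, for large $\Lambda$,
\begin{equation}\label{eq:info}
\frac1M\sum_S\E_S[I_S(\tau_S)]\le2m\bar K+B(h+1)e^{8\Lambda}\exp(-e^{\Lambda/6}/3)\le2m\bar K+1.
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.} Suppose $m\le h/(80\bar K)$. Draw $S$ uniformly and run the truncated algorithm on $\nu_S$. If it returns $S$, one of three events occurs.
\begin{enumerate}
\item $I_S(\tau_S)\ge h$. By \eqref{eq:info} and Markov's inequality, this has probability at most $1/40+1/h\le1/20$.
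\item $L_S(\tau_S)\ge B$. Under $\P_S$, the ratio $L_S(t)/L_S(t-1)$ has conditional mean $1+K(Q_t,S)$. So $L_S(t)e^{-I_S(t)}$ is a supermartingale, and $\E_S[L_S(\tau_S)]\le e^{h+1}$. This event therefore has probability at most $1/20$.
\item $\widehat S=S$ and $L_S(m)<B$. This has probability at most $\frac BM\sum_S\P_0(\widehat S=S)=B/M\le1/20$, since $M\ge2^k\ge e^\Lambda$.
\end{enumerate}
The success probability is thus at most $3/20<1/2$, a contradiction. Hence, by Step 2,
\[
4\bar T\ge m>\frac h{80\bar K}\gtrsim\frac{\Lambda V_J}{\Delta^2}\gtrsim\frac{VD}{\Delta^2}.
\]
Together with Appendix~\ref{app:delta}, this completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
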